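\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mloc}{\mathcal{M}_K^{\mathrm{loc}}}
\newcommand{\risk}{\mathfrak{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Minimax Rates for Constrained Covariance Estimation from Dependent Data with Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the covariance structure of $N$ jointly Gaussian vectors in $\R^n$ from one realization in which an adversary has replaced up to $\varepsilon N$ of the vectors. The parameter lies in a star-shaped set $K$ of diameter $d$, and the loss is the squared Frobenius error of the joint covariance divided by $N$. No independence or mixing is assumed. We require that the joint covariance has eigenvalues bounded above and below, that no observation carries more than $\kappa^2$ times the average share of the squared distance between two candidate models, and that $\varepsilon\le\varepsilon_0<1/(4\kappa^2)$. Up to constants, the rate is
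\[
\left(\delta^{\star2}\vee\varepsilon^2\right)\wedge d^2,
\qquad
\delta^\star=\sup\left\{\delta\ge0:N\delta^2\le\log\mloc(\delta,c)\right\},
\]
where $\log\mloc$ is the local metric entropy of $K$. For independent observations this removes the logarithmic gap and the sample size condition in a theorem of Ozminkowski, Jiang and Neykov. For the spectral density of a vector autoregression of order $p$, bounded above and below, it gives the rate $(n^2p/N\vee\varepsilon^2)\wedge n$ for all $n$, $p$ and $N$. The main tool is a reverse form of Marton's transport inequality for product and weakly interacting reference measures. It also yields the corresponding theorem for one corrupted sample of a zero-field Ising model whose interaction matrix has operator norm at most $1/250$. The estimator adapts to $\varepsilon$, but it is not computationally efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

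Ozminkowski, Jiang and Neykov \cite{OJN} recently studied the estimation of a covariance matrix in an arbitrary star-shaped set from $N$ independent Gaussian vectors, a fraction $\varepsilon$ of which are replaced by an adversary. Their answer separates into a sampling term, given by the local entropy of the constraint, and a corruption term between $\varepsilon^2$ and $\varepsilon^2\log^2(1/\varepsilon)$. The second term does not depend on the dimension.

In many covariance problems the observations are dependent, and the dependence is the object to be estimated. Spectral density estimation is the standard example. The usual robust methods lose much of their force there. They give each observation a score and trim the extreme scores, but a score that measures dependence involves other observations, so one outlier can affect all the scores. Whitening the data spreads an outlier in the same way. Cutting the sample into nearly independent windows multiplies the corruption rate by the window length. One might therefore expect the cost of corruption to grow with the range of the dependence.

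We show that it does not. Our model is
\[
(\tilde X_1,\dots,\tilde X_N)\sim\Nor(m_\theta,\Sigma_\theta),\qquad \tilde X_j\in\R^n,\quad\theta\in K,
\]
where $\Sigma_\theta$ is an $Nn\times Nn$ matrix with eigenvalues bounded above and below. Independence is replaced by a balance condition: the difference between two candidate models may not be concentrated on a few observations. For $\varepsilon$ below an explicit threshold, corruption then costs exactly order $\varepsilon^2$, up to the diameter of $K$. This holds for every star-shaped constraint, dimension and sample size (Theorem \ref{thm:main}).

The proof is built on the expected number of observations that must be changed to turn one law into another. Marton's inequality bounds this number from above and leads to the minimax lower bound. We prove a matching bound from below (Theorem \ref{thm:reverse} and Lemma \ref{lem:gauss}), and duality turns it into a robust test.

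\subsection{Related Literature}

\subsubsection{Independent observations}

Neykov \cite{Ney} characterized the minimax rate of the Gaussian sequence model under convex constraints by local entropy. Prasadan and Neykov \cite{PN} extended this to star-shaped constraints and corrupted data. Chen, Gao and Ren \cite{CGR18} found optimal operator norm rates for several covariance classes under Huber contamination. The closest work to ours is \cite{OJN}. It assumes that $\varepsilon<1/32$ and that $N$ is at least of the order of the largest local entropy of $K$, and its bounds differ by $\log^2(1/\varepsilon)$.

For independent data, tests based on Hellinger or total variation distance \cite{Bir,CGR16}, together with the total variation estimate of \cite{DMR}, offer another way to remove that logarithm. Those tests add up independent contributions and do not apply to our model. The tournament by which we pass from tests to an estimator is due to Birg\'e \cite{Bir}, and versions of it appear in \cite{PN,OJN}.

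\subsubsection{Dependent observations}

Robust spectral estimation goes back at least to Kleiner, Martin and Thomson \cite{KMT}. Ma and Genton \cite{MG} estimate autocovariances one lag at a time and identify $1/4$ as the relevant breakdown point. Bhatia et al.\ \cite{BJKK} give efficient algorithms for autoregressions with sparse outliers, and Wang and Tsay \cite{WT} treat heavy-tailed vector autoregressions. Lecestre \cite{Lec} applies robust estimators to well-separated subsamples of a Markov process. For Ising models, Dagan et al.\ \cite{DDDK} bound the error from one clean sample by metric entropy, while Diakonikolas et al.\ \cite{DKSS} allow the corruption of whole independent samples.

\subsubsection{Relevant transport inequalities}

Marton \cite{Mar} bounded the Hamming transport distance to a product measure by relative entropy; the dual form is due to Bobkov and G\"otze \cite{BG}. In the other direction, Polyanskiy and Wu \cite{PW} control entropy differences by transport distance when log-likelihoods have bounded differences, which Gaussian log-likelihoods do not. Courtade and Fathi \cite{CF} prove an inequality between entropy, transport distance and Fisher information on the cube. When entropy and information have order $N\delta^2$, it gives a distance of at least order $N\delta^2$, whereas we need $N\delta$.

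Our proof selects an optimal coupling of maximal entropy. This is in the spirit of the zero-temperature Schr\"odinger bridges of L\'eonard \cite{Leo} and Samson \cite{Sam}. Inequality \eqref{eq:tangent} below is a static relative of the displacement convexity of entropy studied in \cite{GRST,Sam}.

\subsection{Notation and Definitions}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and operator norms, and $\I$ for the identity. The parameter space has norm $\|\cdot\|$ and closed balls $B(\theta,\delta)$. For $x=(x_1,\dots,x_N)$, the vector $x_{-j}$ omits $x_j$. Shannon entropy is $H$, relative entropy is $\KL$, and $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$ is the R\'enyi divergence, which is nondecreasing in $\alpha$.

\begin{definition}[Star-shaped sets and local entropy]
A set $K$ is star-shaped if some point of $K$ is joined to every other point by a segment in $K$. Fix $c\ge2$. Let $\mloc(\delta,c)$ be the supremum, over $\theta\in K$, of the cardinalities of subsets of $B(\theta,\delta)\cap K$ with pairwise distances at least $\delta/c$. Set
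\[
\delta^\star=\sup\{\delta\ge0:N\delta^2\le\log\mloc(\delta,c)\}.
\]
\end{definition}

\begin{definition}[Hamming transport]
For $w\in[0,\infty)^N$ let
\[
W_w(P,Q)=\inf\Big\{\sum_jw_j\Prob(X_j\ne Y_j):X\sim P,\ Y\sim Q\Big\}.
\]
A Borel function $F$ is $w$-Lipschitz if changing $x_j$ alone changes $F(x)$ by at most $w_j$, for every $j$.
\end{definition}

We use Kantorovich--Rubinstein duality in the form
\begin{equation}\label{eq:dual}
W_w(P,Q)=\sup\{\E_QF-\E_PF:F\text{ is $w$-Lipschitz}\}.
\end{equation}
To obtain it, apply the usual theorem to the continuous costs $\sum_jw_j(1\wedge k\|x_j-y_j\|_2)$ and let $k\to\infty$, using weak compactness of the set of couplings.

The following facts are standard; the first two are in \cite{PN}.

\begin{lemma}\label{lem:geom}
Let $K$ be star-shaped with diameter $0<d<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $K$ contains a segment of length $d/3$.
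\item $\mloc(\delta,c)$ is nonincreasing in $\delta$.
\item For $\theta\in K$ and an integer $k\ge0$, an $\eta$-separated subset of $B(\theta,2^k\eta)\cap K$ has at most $\mloc(\eta,c)^{k+1}$ points.
\item $\delta^\star\ge\sqrt{(\log2)/N}\wedge(d/3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Some point lies at distance at least $d/3$ from the center, which gives (i). Contracting a local packing toward the center gives (ii). For $s\ge\eta$, a maximal $(s/c)$-packing covers $B(\theta,s)\cap K$ by at most $\mloc(\eta,c)$ balls of radius $s/2$ centered in $K$. After $k$ such steps we have balls of radius $\eta$, each containing at most $\mloc(\eta,c)$ of the separated points. This proves (iii). By (i), $\mloc(\delta,c)\ge2$ for $\delta\le d/3$, which proves (iv).
\end{proof}

\subsection{Problem Set-Up}

For two laws $\Nor(m,\Sigma)$ and $\Nor(m',\Sigma')$ on $(\R^n)^N$, divide the matrices into $n\times n$ blocks and put
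\begin{equation}\label{eq:r}
r_j^2=\|m_j-m_j'\|_2^2+\sum_{i=1}^N\|\Sigma_{ji}-\Sigma'_{ji}\|_F^2,
\qquad
\bar r^2=\frac1N\sum_{j=1}^Nr_j^2.
\end{equation}
Thus $N\bar r^2=\|m-m'\|_2^2+\|\Sigma-\Sigma'\|_F^2$, and $r_j^2$ is the share of observation $j$. For two parameters $\theta,\theta'$, these symbols refer to the laws $P_\theta,P_{\theta'}$ below.

\paragraph*{Conditions}
Fix $0<c_0\le c_1$, $L,\kappa\ge1$ and $\rho\ge0$.
\begin{enumerate}[label=(\arabic*)]
\item\label{c1} $K$ is a star-shaped subset of a normed space, with diameter $0<d<\infty$.
\item\label{c2} $\tilde X\sim P_\theta=\Nor(m_\theta,\Sigma_\theta)$ for an unknown $\theta\in K$, and $c_0\I\preceq\Sigma_\theta\preceq c_1\I$ on $K$.
\item\label{c3} (Loss.) Always $\bar r\le L\|\theta-\theta'\|$. If $\|\theta-\theta'\|\ge\rho$, then also $\|\theta-\theta'\|\le L\bar r$.
\item\label{c4} (Balance.) If $\|\theta-\theta'\|\ge\rho$, then $\max_jr_j\le\kappa\bar r$.
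\item\label{c5} We observe $X=\mathcal C(\tilde X)$, which differs from $\tilde X$ in at most $\varepsilon N$ of the $N$ vectors. Here $\varepsilon\le\varepsilon_0<1/(4\kappa^2)$. The adversary $\mathcal C$ may be randomized and knows $\theta$, $\tilde X$ and the estimator.
\end{enumerate}
The minimax risk is
\[
\risk=\inf_{\hat\theta}\sup_{\theta\in K}\sup_{\mathcal C}\E_\theta\|\hat\theta(\mathcal C(\tilde X))-\theta\|^2.
\]
Unless stated otherwise, constants depend only on $c_0,c_1,L,\kappa,\varepsilon_0$ and $c$.

\begin{remark}
The basic case is $\theta=\Sigma_\theta$ with the norm $N^{-1/2}\|\cdot\|_F$, $m_\theta=0$ and $\rho=0$. If all the models are invariant under a transitive group of permutations of the observations, then $\kappa=1$. The slack $\rho$ accommodates boundary effects in time series. The map $\theta\mapsto(m_\theta,\Sigma_\theta)$ need not be linear.
\end{remark}

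\subsection{Organization}

Section \ref{sec:lower} gives the lower bound. Section \ref{sec:upper} defines the estimator, proves the reverse transport inequality and derives the upper bound. Section \ref{sec:rate} combines the two. Section \ref{sec:ex} treats correlated samples, time series and Ising models. The remaining proofs are in the appendices.

\section{Lower Bound}\label{sec:lower}

We first record two properties of Gaussian laws that are used for both bounds. All results of this section are proved in Appendix \ref{app:lower}.

\begin{lemma}[Divergences]\label{lem:div}
Let $P=\Nor(m,\Sigma)$ and $Q=\Nor(m',\Sigma')$ have covariance eigenvalues in $[c_0,c_1]$, in any dimension. Put $s^2=\|m-m'\|_2^2+\|\Sigma-\Sigma'\|_F^2$ and $\alpha_0=1+c_0/(2c_1)$. Then
\[
s^2\lesssim D_{1/2}(P\|Q)\le\KL(P\|Q)\le D_{\alpha_0}(P\|Q)\lesssim s^2.
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
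Let $P$ be Gaussian on $(\R^n)^N$ with covariance eigenvalues in $[c_0,c_1]$, and let $C_0=c_1/(8c_0)$. Every $w$-Lipschitz $F$ satisfies
\[
\log\E_Pe^{t(F-\E_PF)}\le C_0t^2\|w\|_2^2\qquad(t\in\R).
\]
Consequently $W_w(P,Q)\le2\|w\|_2\sqrt{C_0\KL(Q\|P)}$ for every $Q$.
\end{lemma}

The first lower bound comes from Fano's inequality and involves no corruption. In the second, the adversary transports one law onto another.

\begin{lemma}\label{lem:low1}
Under Conditions \ref{c1}--\ref{c5}, $\risk\gtrsim\delta^{\star2}\wedge d^2$.
\end{lemma}

\begin{lemma}\label{lem:low2}
Under Conditions \ref{c1}--\ref{c5}, $\risk\gtrsim\varepsilon^2\wedge d^2$.
\end{lemma}

\section{Upper Bound}\label{sec:upper}

The estimator is the winner of a tournament on a net of $K$. Distant candidates are compared by likelihood ratios on subsets of the data. Nearby candidates are the difficult case, and we compare them by a function that nearly attains the supremum in \eqref{eq:dual}.

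\subsection{Algorithm}

Give each pair of candidates a fixed order $(\theta,\theta')$, and let $r=(r_1,\dots,r_N)$ be as in \eqref{eq:r}.

\begin{definition}[Transport test]
Choose an $r$-Lipschitz $F$ with $\E_{\theta'}F-\E_\theta F\ge\frac12W_r(P_\theta,P_{\theta'})$. Select $\theta$ if $F(X)\le\frac12(\E_\theta F+\E_{\theta'}F)$, and $\theta'$ otherwise.
\end{definition}

\begin{definition}[Deletion test]
For $S\subseteq\{1,\dots,N\}$, let $\ell_S$ be the log-likelihood ratio of $P_\theta$ to $P_{\theta'}$ for the observations outside $S$. Select $\theta$ if there is an $S$ with $|S|\le\varepsilon_0N$ such that $\ell_{S\cup S'}(X)>0$ for every $S'$ with $|S'|\le\varepsilon_0N$. Select $\theta'$ otherwise.
\end{definition}

\begin{definition}[Combined test and estimator]\label{def:est}
The combined test is the transport test if $\bar r\le R$ and the deletion test if $\bar r>R$, where the constant $R$ is fixed in Theorem \ref{thm:test}. Let
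\[
\eta=2\delta^\star\vee N^{-1/2}\vee\rho,
\]
and let $\mathcal S$ be a maximal $\eta$-separated subset of $K$. Run the combined test on every pair in $\mathcal S$. For $\theta\in\mathcal S$, let $\mathcal T(\theta)$ be the largest distance from $\theta$ to a point selected over it, or $0$ if there is none. The estimator $\hat\theta$ minimizes $\mathcal T$, with ties broken by a fixed order.
\end{definition}

The net is finite by Lemma \ref{lem:geom}(iii). The construction uses the bound $\varepsilon_0$ but not the actual corruption level $\varepsilon$.

\subsection{A reverse transport inequality}

Let $\mu,\nu$ have positive densities on $\Omega_1\times\dots\times\Omega_N$, where the factors are finite sets or Euclidean spaces. Define
\[
\lambda_j(y)=\log\frac{\nu(y_j\mid y_{-j})}{\mu(y_j\mid y_{-j})},\qquad
\tau_j(y)=\nu(y_{-j})\,\mu(y_j\mid y_{-j}),\qquad
\Lambda_j=\int\lambda_j^4\,d(\nu+\tau_j).
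\]

\begin{definition}[Weak interaction]
On a finite product space put
\[
\Xi(x,y)=\log\frac{\mu(x)}{\mu(y)}-\sum_j\log\frac{\mu(x_j\mid y_{-j})}{\mu(y_j\mid y_{-j})}.
\]
We call $\mu$ weakly interacting if, for every point $y$ and every random point $X$,
\begin{equation}\label{eq:weak}
\E\,\Xi(X,y)\le\sum_jH(X_j)-H(X)+\frac14\sum_j\Prob(X_j\ne y_j)^2.
\end{equation}
\end{definition}

A product measure has $\Xi=0$ and is therefore weakly interacting. We need the product case for Gaussian data and the general case for Ising models.

\begin{theorem}\label{thm:reverse}
Suppose that $\mu$ is a product measure, or that the space is finite and $\mu$ is weakly interacting. Suppose that every $\Lambda_j$ is finite. For any coupling $(X,Y)$ of $\mu$ and $\nu$, the probabilities $\varepsilon_j=\Prob(X_j\ne Y_j)$ satisfy
\[
\KL(\nu\|\mu)\le2\sum_{j=1}^N\varepsilon_j^{2/3}\Lambda_j^{1/3}.
\]
\end{theorem}

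If $\KL(\nu\|\mu)\asymp N\delta^2$ and $\Lambda_j\lesssim\delta^4$, the theorem gives $\sum_j\varepsilon_j\gtrsim N\delta$. No logarithm is lost, even when the $\lambda_j$ are unbounded.

\begin{proof}
For $T,p>0$ put
\[
\Gamma_T(p)=p(\log p-T)_+^2+(-\log p-T)_+^2,
\]
a convex function of $p$. Let $p_j=e^{\lambda_j}=d\nu/d\tau_j$. We prove that for all positive $T_1,\dots,T_N$,
\begin{equation}\label{eq:trunc}
\KL(\nu\|\mu)\le2W_{(T_1,\dots,T_N)}(\mu,\nu)+\sum_j\int\Gamma_{T_j}(p_j)\,d\tau_j.
\end{equation}
This suffices. Indeed, $(|\lambda|-T)_+\le\lambda^2/(4T)$, so the right side is at most
\[
\sum_j\Big(2T_j\varepsilon_j+\frac{\Lambda_j}{16T_j^2}\Big),
\]
and the infimum of the $j$th term over $T_j$ is $3\cdot16^{-1/3}\varepsilon_j^{2/3}\Lambda_j^{1/3}$. In Steps 1--3 the space is finite.

\medskip\noindent\textbf{Step 1: the coupling.}
Among the couplings that minimize $\sum_jT_j\Prob(X_j\ne Y_j)$, take one that maximizes $H(X,Y)$. It exists by compactness, and from now on $(X,Y)$ denotes this coupling. Let $q_j$ be the density of the law of $(X_j,Y_{-j})$ with respect to $\tau_j$.

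Fix $j$. Suppose we keep $(X,Y_{-j})$ and redraw $Y_j$ from a kernel that depends only on $(X_j,Y_{-j})$ and preserves the law of $Y_j$ given $Y_{-j}$. The result is again a coupling of $\mu$ and $\nu$, with the same cost at every $i\ne j$. We use this operation twice.

First use the kernel of a maximal coupling of the laws of $X_j$ and $Y_j$ given $Y_{-j}$. The cost cannot decrease, so $(X_j,Y_j)$ is already a maximal coupling given $Y_{-j}$. Therefore
\begin{equation}\label{eq:maximal}
\Prob(X_j\ne Y_j\mid Y=y)=\Big(1-\frac{q_j(y)}{p_j(y)}\Big)_+,
\qquad
\int|p_j-q_j|\,d\tau_j=2\Prob(X_j\ne Y_j).
\end{equation}
Next use the present conditional law of $Y_j$ given $(X_j,Y_{-j})$. The cost is unchanged, and the joint entropy becomes $H(X,Y_{-j})+H(Y_j\mid X_j,Y_{-j})\ge H(X,Y)$. By maximality there is equality, that is,
\begin{equation}\label{eq:markov}
H(Y_j\mid X,Y_{-j})=H(Y_j\mid X_j,Y_{-j}).
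\end{equation}

\medskip\noindent\textbf{Step 2: reduction to single observations.}
Since $H(X)=-\E\log\mu(X)$ and $H(X)-H(Y)=H(X\mid Y)-H(Y\mid X)$,
\[
\KL(\nu\|\mu)=H(X\mid Y)+\E\,\Xi(X,Y)-H(Y\mid X)+\sum_j\E\log\frac{\mu(X_j\mid Y_{-j})}{\mu(Y_j\mid Y_{-j})}.
\]
Apply \eqref{eq:weak} conditionally on $Y$ and use \eqref{eq:maximal}. This gives
\[
H(X\mid Y)+\E\,\Xi(X,Y)\le\sum_jH(X_j\mid Y)+\sum_j\int\frac{(p_j-q_j)_+^2}{4p_j}\,d\tau_j.
\]
The chain rule and \eqref{eq:markov} give
\[
H(Y\mid X)\ge\sum_jH(Y_j\mid X,Y_{-j})=\sum_jH(Y_j\mid X_j,Y_{-j}).
\]
Expanding $H(X_j,Y_j\mid Y_{-j})$ in both orders gives
\[
H(X_j\mid Y)-H(Y_j\mid X_j,Y_{-j})=H(X_j\mid Y_{-j})-H(Y_j\mid Y_{-j}).
\]
Finally, with $\phi(u)=u\log u-u+1$,
\begin{align*}
\int\phi(p_j)\,d\tau_j&=-H(Y_j\mid Y_{-j})-\E\log\mu(Y_j\mid Y_{-j}),\\
\int\phi(q_j)\,d\tau_j&=-H(X_j\mid Y_{-j})-\E\log\mu(X_j\mid Y_{-j}).
\end{align*}
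Together these relations yield
\begin{equation}\label{eq:tangent}
\KL(\nu\|\mu)\le\sum_j\int\Big[\phi(p_j)-\phi(q_j)+\frac{(p_j-q_j)_+^2}{4p_j}\Big]d\tau_j.
\end{equation}

\medskip\noindent\textbf{Step 3: a scalar inequality.}
We claim that for $p,T>0$ and $q\ge0$,
\begin{equation}\label{eq:scalar}
\phi(p)-\phi(q)+\frac{(p-q)_+^2}{4p}-T|p-q|\le\Gamma_T(p).
\end{equation}
If $q\le p$, then $\phi''\ge1/p$ between $q$ and $p$. Hence the left side is at most
\[
(p-q)(\log p-T)-\frac{(p-q)^2}{4p}\le p(\log p-T)_+^2.
\]
If $q>p$, the left side equals
\[
\int_p^q(-\log u-T)\,du\le\int_p^\infty(-\log u-T)_+\frac{du}u=\frac12(-\log p-T)_+^2,
\]
because the positive part vanishes for $u\ge1$. This proves \eqref{eq:scalar}. Inserting it into \eqref{eq:tangent} and using \eqref{eq:maximal} proves \eqref{eq:trunc} on finite spaces.

\medskip\noindent\textbf{Step 4: Euclidean factors.}
Now $\mu$ is a product, so $\tau_j=\nu_{-j}\otimes\mu_j$. Take refining finite partitions of each factor, with cells of positive measure, that generate its Borel sets. Passing to cells keeps $\mu$ a product and cannot increase the transport cost. It replaces $p_j$ by a conditional expectation under $\tau_j$, so by Jensen's inequality it cannot increase $\int\Gamma_{T_j}(p_j)\,d\tau_j$. The discretized relative entropies increase to $\KL(\nu\|\mu)$. Thus \eqref{eq:trunc} passes to the limit.
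\end{proof}

Neither $P_\theta$ nor $P_{\theta'}$ need be a product measure. We can make one of them a product by adding the same Gaussian noise to both sides of a coupling, which does not change where they disagree.

\begin{lemma}\label{lem:gauss}
Let $P,Q$ be Gaussian on $(\R^n)^N$ with covariance eigenvalues in $[c_0,c_1]$, and suppose $\max_jr_j\le R'$. Then
\[
W_r(P,Q)\gtrsim\sum_jr_j^2,
\]
with a constant depending only on $c_0,c_1,R'$.
\end{lemma}

\begin{proof}
Take any coupling of $P=\Nor(m,\Sigma)$ and $Q$. Add one independent $\Nor(-m,2c_1\I-\Sigma)$ vector to both sides and divide by $\sqrt{2c_1}$. The probabilities $\varepsilon_j$ are unchanged, and each $r_j$ changes by a bounded factor. We may therefore assume that the two laws are
\[
\mu=\Nor(0,\I),\qquad\nu=\Nor(u,\I+\Delta),\qquad\|\Delta\|_{\op}\le\tfrac12.
\]
Write $(\I+\Delta)^{-1}=\I-A$. Then $A=\Delta(\I+\Delta)^{-1}$, and its $j$th block row has Frobenius norm at most $2r_j$. Under $\nu$, the law of $Y_j$ given $Y_{-j}$ is $\Nor(v,V)$, where
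\[
V=(\I-A_{jj})^{-1},\qquad v=u_j+V\sum_{i\ne j}A_{ji}(Y_i-u_i).
\]
The eigenvalues of $V$ lie in $[1/2,3/2]$, and $\|V-\I\|_F=\|VA_{jj}\|_F\le3r_j$. The vector $v$ is Gaussian with $\E\|v\|_2^2\lesssim r_j^2$. Hence $s^2=\|v\|_2^2+\|V-\I\|_F^2$ satisfies $\E s^4\lesssim r_j^4$ and $\E s^8\lesssim r_j^8$.

Given $Y_{-j}$, the function $\lambda_j$ is the log-likelihood ratio of $\Nor(v,V)$ to $\Nor(0,\I)$, a polynomial of degree at most two. Under either law its mean is $O(s^2)$ by Lemma \ref{lem:div}. Its gradient $(\I-V^{-1})y_j+V^{-1}v$ has second moment $O(s^2)$, so its variance is $O(s^2)$ by the Gaussian Poincar\'e inequality. By hypercontractivity its fourth moment is $O(s^4+s^8)$. It follows that $\Lambda_j\lesssim r_j^4+r_j^8\lesssim r_j^4$.

Lemma \ref{lem:div}, Theorem \ref{thm:reverse} and H\"older's inequality now give
\[
\sum_jr_j^2\lesssim\KL(\nu\|\mu)\lesssim\sum_j\varepsilon_j^{2/3}r_j^{4/3}
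\le\Big(\sum_j\varepsilon_jr_j\Big)^{2/3}\Big(\sum_jr_j^2\Big)^{1/3}.
\]
Rearrange and take the infimum over couplings.
\end{proof}

\subsection{Estimation error bounds}

\begin{theorem}\label{thm:test}
Under Conditions \ref{c1}--\ref{c5} there are constants $R,C_1,a_1>0$ with the following property. Let $\theta\ne\theta'$ satisfy $\|\theta-\theta'\|\ge\rho\vee C_1\varepsilon$. Outside an event that depends only on $\tilde X$ and has $P_\theta$-probability at most $\exp(-a_1N\|\theta-\theta'\|^2)$, the combined test selects $\theta$ for every admissible corruption. The same holds with $\theta$ and $\theta'$ exchanged.
\end{theorem}

\begin{proof}
By Condition \ref{c3} we may work with $\bar r$ in place of $\|\theta-\theta'\|$.

\medskip\noindent\textbf{Case 1: $\bar r>R$.}
Deleting the observations in a set $S$ with $|S|\le2\varepsilon_0N$ leaves two Gaussians whose squared distance, in the sense of Lemma \ref{lem:div}, is at least
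\[
N\bar r^2-2\sum_{j\in S}r_j^2\ge(1-4\kappa^2\varepsilon_0)N\bar r^2.
\]
Each error probability of a likelihood ratio test with threshold one is at most $\exp(-D_{1/2}/2)$. Thus $P_\theta(\ell_S\le0)$ and $P_{\theta'}(\ell_S>0)$ are at most $e^{-aN\bar r^2}$ for a constant $a>0$. Fix $R$ so that $aR^2\ge2\log2$. There are at most $2^N$ sets $S$, so with probability at least $1-e^{-aN\bar r^2/2}$ all the $\ell_S(\tilde X)$ have the correct sign.

Suppose they do, and let $S_0$ be the corrupted set. Under $\theta$, the choice $S=S_0$ shows that the test selects $\theta$. Under $\theta'$, the choice $S'=S_0$ rules out every $S$, so the test selects $\theta'$.

\medskip\noindent\textbf{Case 2: $\bar r\le R$.}
Here $\max_jr_j\le\kappa R$. By Lemma \ref{lem:gauss}, the gap $G=\E_{\theta'}F-\E_\theta F$ satisfies $G\gtrsim N\bar r^2$. Corruption changes $F$ by at most $\varepsilon N\kappa\bar r$, which is less than $G/4$ if $C_1$ is large. An error therefore requires $F(\tilde X)$ to deviate from its mean by $G/4$ in a specified direction. By Lemma \ref{lem:conc}, this has probability at most $\exp\{-G^2/(64C_0N\bar r^2)\}$, which is of the required form.
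\end{proof}

\begin{theorem}\label{thm:upper}
Under Conditions \ref{c1}--\ref{c5} there are constants $C_2,a_2>0$ such that, for every $\theta\in K$, every adversary and every $t\ge C_2(\eta\vee\varepsilon)$,
\[
\Prob_\theta\big(\|\hat\theta-\theta\|\ge2t\big)\le e^{-a_2Nt^2}.
\]
In particular, $\E_\theta\|\hat\theta-\theta\|^2\lesssim(\eta^2\vee\varepsilon^2)\wedge d^2$.
\end{theorem}

\begin{proof}
Choose $\theta_0\in\mathcal S$ with $\|\theta-\theta_0\|\le\eta$. If $\|\hat\theta-\theta\|\ge2t$, then $\|\hat\theta-\theta_0\|\ge t$. One of these two points loses to the other, so $\mathcal T(\theta_0)=\mathcal T(\theta_0)\vee\mathcal T(\hat\theta)\ge t$. Hence $\tilde X$ belongs to the union $E_t$ of the exceptional events of Theorem \ref{thm:test} for $\theta_0$ against the net points at distance at least $t$.

Since $\eta>\delta^\star$, we have $\log\mloc(\eta,c)\le N\eta^2$. By Lemma \ref{lem:geom}(iii) and the inequality $\log_2x+2\le2x$ for $x\ge1$, at most $e^{2N\eta s}$ net points lie within distance $s\ge\eta$ of $\theta_0$. Summing over dyadic shells gives
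\[
P_{\theta_0}(E_t)\le\sum_{l\ge0}\exp\big(2^{l+2}N\eta t-a_14^lNt^2\big)\le e^{-a_1Nt^2/4}
\]
for large $C_2$, where we used $N\eta^2\ge1$. By H\"older's inequality,
\[
P_\theta(E_t)\le\big(e^{D_{\alpha_0}(P_\theta\|P_{\theta_0})}P_{\theta_0}(E_t)\big)^{1-1/\alpha_0}.
\]
The divergence is $O(N\eta^2)$ by Lemma \ref{lem:div} and Condition \ref{c3}, so enlarging $C_2$ proves the tail bound. For the expectation, integrate the tail and note that $\hat\theta\in K$.
\end{proof}

\section{Combined minimax rate}\label{sec:rate}

\begin{theorem}\label{thm:main}
Under Conditions \ref{c1}--\ref{c5}, for all $N,n\ge1$,
\[
\left(\delta^{\star2}\vee\varepsilon^2\right)\wedge d^2\ \lesssim\ \risk\ \lesssim\ \left(\delta^{\star2}\vee\varepsilon^2\vee\rho^2\right)\wedge d^2.
\]
In particular, if $\rho\lesssim\delta^\star\vee\varepsilon$, then
\[
\risk\asymp\left(\delta^{\star2}\vee\varepsilon^2\right)\wedge d^2.
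\]
The estimator of Definition \ref{def:est} attains the upper bound for all $\varepsilon\le\varepsilon_0$ simultaneously.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:low1} and \ref{lem:low2} give the lower bound. The upper bound follows from Theorem \ref{thm:upper}, because $N^{-1}\wedge d^2\lesssim\delta^{\star2}$ by Lemma \ref{lem:geom}(iv).
\end{proof}

\begin{remark}
Balance cannot be omitted. Take $n=1$, $K=[0,1]$, $\Sigma_\theta=\I$ and $m_\theta=(\sqrt N\theta,0,\dots,0)$. Then $\delta^{\star2}\asymp1/N$, but one replacement erases all information about $\theta$.
\end{remark}

\begin{remark}
For $\kappa=1$ the threshold $1/4$ cannot be raised. Let $N$ be a multiple of $4$, let $A$ be the adjacency matrix of the $N$-cycle, and take $m_\theta=0$ and
\[
\Sigma_\theta=\I+\theta(2n)^{-1/2}A\otimes\I_n,\qquad|\theta|\le\sqrt{2n}/4.
\]
Then $r_j=|\theta-\theta'|$ for every $j$. The odd-indexed observations have the same law for every $\theta$, so any two models can be coupled to agree there. Splitting the even indices equally between the two samples produces one data set within $N/4$ replacements of each. Hence the risk at $\varepsilon=1/4$ has order $n$, while $\delta^{\star2}\vee\varepsilon^2\lesssim1$. This is the obstruction behind the breakdown point in \cite{MG}.
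\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Independent and correlated samples}

Let $K$ be a star-shaped set of $n\times n$ covariance matrices with eigenvalues in $[c_0,c_1]$, equipped with the Frobenius norm. Independent centered observations have $\Sigma_\theta=\I_N\otimes\theta$ and $r_j=\|\theta-\theta'\|_F$. Thus $L=\kappa=1$ and $\rho=0$.

\begin{corollary}
In this model, which is that of \cite{OJN}, $\risk\asymp(\delta^{\star2}\vee\varepsilon^2)\wedge d^2$ for every $N\ge1$ and $\varepsilon\le\varepsilon_0<1/4$.
\end{corollary}

More generally, let $\Sigma_\theta=A\otimes\theta$, where a known matrix $A$ with eigenvalues in $[b_0,b_1]\subset(0,\infty)$ describes correlations between subjects. Then $r_j$ is $\|\theta-\theta'\|_F$ times the Euclidean norm of the $j$th row of $A$, so we may take $\kappa=b_1/b_0$. The same rate holds for $\varepsilon\le\varepsilon_0<1/(4\kappa^2)$, with constants depending also on $b_0,b_1$.

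\subsection{Stationary time series}

Let $\tilde X_1,\dots,\tilde X_N$ be consecutive values of a centered stationary Gaussian process in $\R^n$. Write $\gamma_f(h)$ for its autocovariances and $f(\omega)=\sum_h\gamma_f(h)e^{-ih\omega}$ for its spectral density, with norm
\[
\|f\|^2=\frac1{2\pi}\int_{-\pi}^\pi\|f(\omega)\|_F^2\,d\omega=\sum_h\|\gamma_f(h)\|_F^2.
\]
Let $\mathcal F$ be the set of such densities with $c_0\I\preceq f\preceq c_1\I$, where $0<c_0<c_1$. Fix $\varepsilon_0<1/4$, let $\varepsilon\le\varepsilon_0$, and choose $b\in(0,1)$ with $4\varepsilon_0<(1-b)^2$. Constants may depend on $b$.

\begin{corollary}\label{cor:spec}
Let $K\subseteq\mathcal F$ be star-shaped and put $\zeta^2=\sup_{f\in K}\sum_{|h|>bN}\|\gamma_f(h)\|_F^2$. Then
\[
(\delta^{\star2}\vee\varepsilon^2)\wedge d^2\lesssim\risk\lesssim(\delta^{\star2}\vee\varepsilon^2\vee\zeta^2)\wedge d^2.
\]
\end{corollary}

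The term $\zeta$ involves only lags comparable to the length of the record or longer. It is negligible in the following two classes.

\begin{corollary}\label{cor:classes}
Consider estimation of $f$ with loss $\|\hat f-f\|^2$.
\begin{enumerate}[label=(\roman*)]
\item Over the densities in $\mathcal F$ of vector autoregressions of order at most $p$, for all $n,p,N\ge1$,
\[
\risk\asymp\Big(\frac{n^2p}N\vee\varepsilon^2\Big)\wedge n.
\]
\item For $n=1$ and $s>0$, over $\{f\in\mathcal F:\sum_h|h|^{2s}\gamma_f(h)^2\le1\}$,
\[
\risk\asymp N^{-2s/(2s+1)}\vee\varepsilon^2,
\]
with constants depending also on $s$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix \ref{app:ex}. Part (i) includes the case $\varepsilon p\gg1$, in which the adversary can put an outlier in every window of $p$ consecutive observations. To put (ii) in context, suppose the first $k$ autocovariances are estimated separately, each with squared error $N^{-1}+\varepsilon^2$. The resulting guarantee $k(N^{-1}+\varepsilon^2)+k^{-2s}$ has at best the corruption term $\varepsilon^{4s/(2s+1)}$, which is polynomially larger than $\varepsilon^2$.

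\subsection{One sample from an Ising model}

The weakly interacting case of Theorem \ref{thm:reverse} carries the result beyond Gaussian data. For a symmetric $N\times N$ matrix $J$ with zero diagonal, let
\[
P_J(x)\propto\exp\big(\tfrac12x^\top Jx\big),\qquad x\in\{-1,1\}^N.
\]

\begin{lemma}\label{lem:weak}
If $\|J\|_{\op}\le1/250$, then $P_J$ is weakly interacting.
\end{lemma}

\begin{theorem}\label{thm:ising}
Replace Condition \ref{c2} by $\tilde X\sim P_{J_\theta}$, where $\|J_\theta\|_{\op}\le1/250$ on $K$. Let $r_j$ be the Euclidean norm of the $j$th row of $J_\theta-J_{\theta'}$. Under the remaining conditions, the conclusions of Theorem \ref{thm:main} hold, with the transport test used for every pair.
\end{theorem}

The proofs are in Appendix \ref{app:ex}. The theorem covers every star-shaped class of translation-invariant interactions on a discrete torus that satisfies the norm bound, with loss $N^{-1}\|\hat J-J\|_F^2$. It places no bound on the absolute row sums of $J$, so dense interactions of spin glass type are allowed.

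\section{Conclusions and Future Work}

For balanced, well-conditioned Gaussian models, dependence does not change the form of the robust minimax rate. Local entropy determines the sampling error, and corruption adds $\varepsilon^2$. The same is true of balanced zero-field Ising models at sufficiently high temperature.

Several questions remain. Our tests come from duality and our net can be exponentially large, so we do not know which of these rates can be attained in polynomial time. The eigenvalue bounds exclude spectral densities with poles or zeros. The constant $1/250$ was not optimized, and the argument does not reach the whole high-temperature regime.

\begin{thebibliography}{99}
\bibitem{BB} R. Bauerschmidt and T. Bodineau, ``A very simple proof of the LSI for high temperature spin systems,'' \emph{J. Funct. Anal.}, vol. 276, 2019.
\bibitem{BJKK} K. Bhatia, P. Jain, P. Kamalaruban and P. Kar, ``Efficient and consistent robust time series analysis,'' arXiv:1607.00146, 2016.
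\bibitem{Bir} L. Birg\'e, ``Model selection via testing: an alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 42, 2006.
\bibitem{BG} S. Bobkov and F. G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol. 163, 1999.
\bibitem{CGR16} M. Chen, C. Gao and Z. Ren, ``A general decision theory for Huber's $\epsilon$-contamination model,'' \emph{Electron. J. Stat.}, vol. 10, 2016.
\bibitem{CGR18} M. Chen, C. Gao and Z. Ren, ``Robust covariance and scatter matrix estimation under Huber's contamination model,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{CF} T. Courtade and M. Fathi, ``HWI inequalities in discrete spaces via couplings,'' arXiv:2312.01368, 2023.
\bibitem{DDDK} Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, ``Learning Ising models from one or multiple samples,'' \emph{STOC}, 2021.
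\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad, ``The total variation distance between high-dimensional Gaussians with the same mean,'' arXiv:1810.08693, 2018.
\bibitem{DKSS} I. Diakonikolas, D. Kane, A. Stewart and Y. Sun, ``Outlier-robust learning of Ising models under Dobrushin's condition,'' \emph{COLT}, 2021.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, ``Displacement convexity of entropy and related inequalities on graphs,'' \emph{Probab. Theory Related Fields}, vol. 160, 2014.
\bibitem{KMT} B. Kleiner, R. D. Martin and D. J. Thomson, ``Robust estimation of power spectra,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol. 41, 1979.
\bibitem{Lec} A. Lecestre, ``Robust estimation for ergodic Markovian processes,'' arXiv:2307.03666, 2023.
\bibitem{Leo} C. L\'eonard, ``Lazy random walks and optimal transport on graphs,'' \emph{Ann. Probab.}, vol. 44, 2016.
\bibitem{MG} Y. Ma and M. Genton, ``Highly robust estimation of the autocovariance function,'' \emph{J. Time Ser. Anal.}, vol. 21, 2000.
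\bibitem{Mar} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inform. Theory}, vol. 32, 1986.
\bibitem{Ney} M. Neykov, ``On the minimax rate of the Gaussian sequence model under bounded convex constraints,'' \emph{IEEE Trans. Inform. Theory}, vol. 69, 2023.
\bibitem{OJN} S. Ozminkowski, H. Jiang and M. Neykov, ``Statistical guarantees for covariance estimation with adversarial corruption under constraints,'' arXiv:2610.10840, 2026.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inform. Theory}, vol. 62, 2016.
\bibitem{PN} A. Prasadan and M. Neykov, ``Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints,'' \emph{Ann. Statist.}, vol. 54, 2026.
\bibitem{Sam} P.-M. Samson, ``Entropic curvature on graphs along Schr\"odinger bridges at zero temperature,'' arXiv:2003.05179, 2020.
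\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WT} D. Wang and R. Tsay, ``Rate-optimal robust estimation of high-dimensional vector autoregressive models,'' \emph{Ann. Statist.}, vol. 51, 2023.
\bibitem{Zho} S. Zhou, ``Sparse Hanson--Wright inequalities for subgaussian quadratic forms,'' \emph{Bernoulli}, vol. 25, 2019.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:lower} (lower bound)}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:div}]
For $0\le t\le\alpha_0$, the matrix $\Sigma_t=(1-t)\Sigma+t\Sigma'$ has eigenvalues in $[c_0/2,2c_1]$. Hence $g(t)=\log\det\Sigma_t$ satisfies
\[
-g''(t)=\|\Sigma_t^{-1/2}(\Sigma-\Sigma')\Sigma_t^{-1/2}\|_F^2\asymp\|\Sigma-\Sigma'\|_F^2.
\]
For $\alpha\in\{1/2,\alpha_0\}$, Gaussian integration gives
\[
D_\alpha(P\|Q)=\frac\alpha2(m-m')^\top\Sigma_\alpha^{-1}(m-m')+\frac{g(\alpha)-(1-\alpha)g(0)-\alpha g(1)}{2(1-\alpha)}.
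\]
By the error formula for linear interpolation, the last term equals $-\alpha g''(t)/4$ for some $t\in[0,\alpha_0]$. Thus both divergences have order $s^2$, and $\KL$ lies between them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Write $X=Z+\sqrt{c_0}\,G$, with $Z\sim\Nor(m,\Sigma-c_0\I)$ and an independent standard Gaussian $G$. Given $Z$, the $X_j$ are independent. With $\bar F(z)=\E F(z+\sqrt{c_0}\,G)$, the bounded differences inequality gives
\[
\log\E\big[e^{t(F(X)-\bar F(Z))}\mid Z\big]\le t^2\|w\|_2^2/8.
\]
The total variation distance between $\Nor(z_j,c_0\I)$ and $\Nor(z_j',c_0\I)$ is at most $\|z_j-z_j'\|_2/(2\sqrt{c_0})$. Coupling the blocks separately shows that $\bar F$ has Euclidean Lipschitz constant at most $\|w\|_2/(2\sqrt{c_0})$. Gaussian concentration gives
\[
\log\E e^{t(\bar F(Z)-\E_PF)}\le t^2\|w\|_2^2(c_1-c_0)/(8c_0).
\]
Adding the two bounds proves the first claim. The variational formula for relative entropy then yields $t(\E_QF-\E_PF)\le\KL(Q\|P)+C_0t^2\|w\|_2^2$. Optimize over $t>0$ and use \eqref{eq:dual}.
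\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low1}]
By Lemma \ref{lem:div} and Condition \ref{c3},
\begin{equation}\label{eq:kl}
\KL(P_\theta\|P_{\theta'})\lesssim N\|\theta-\theta'\|^2.
\end{equation}
Choose $\delta\in[\delta^\star/2,\delta^\star]$ with $N\delta^2\le\log\mloc(\delta,c)$, and let $a\in(0,1)$ be a small constant.

Suppose $N\delta^2\ge4\log2$. By Lemma \ref{lem:geom}(ii), some ball of radius $a\delta$ contains a finite $(a\delta/c)$-separated subset of $K$ with at least $e^{N\delta^2}$ points. By \eqref{eq:kl}, the mutual information between a uniformly chosen point and $\tilde X$ is at most $N\delta^2/4$. Fano's inequality gives an error probability of at least $1/2$, so $\risk\ge a^2\delta^2/(8c^2)$.

Otherwise $\delta^{\star2}\lesssim1/N$. Choose two points at distance $aN^{-1/2}\wedge(d/3)$. By \eqref{eq:kl} and Pinsker's inequality, their laws are within $1/2$ in total variation. Le Cam's two-point bound gives $\risk\gtrsim N^{-1}\wedge d^2$.
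\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low2}]
Assume $\varepsilon>0$ and choose $\theta,\theta'$ at distance $a\varepsilon\wedge(d/3)$. For a small constant $a$, Lemma \ref{lem:conc} with unit weights and \eqref{eq:kl} give a coupling $(\tilde X,Y)$ of $P_\theta$ and $P_{\theta'}$ with at most $\varepsilon N/2$ disagreements on average. With probability at least $1/2$ there are at most $\varepsilon N$.

Under $\theta$, the adversary draws $Y$ given $\tilde X$ and outputs it whenever the budget permits. Under $\theta'$, the adversary does nothing. The two observed laws are within $1/2$ in total variation, and Le Cam's bound completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:ex} (examples)}\label{app:ex}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
The block Toeplitz covariance has eigenvalues in $[c_0,c_1]$. For $f,f'\in K$ put $\gamma=\gamma_f-\gamma_{f'}$ and $\delta=\|f-f'\|$. Then $r_j^2=\sum_{i=1}^N\|\gamma(j-i)\|_F^2\le\delta^2$, and
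\[
\bar r^2=\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)\|\gamma(h)\|_F^2\ge(1-b)(\delta^2-4\zeta^2).
\]
If $\delta\ge2\zeta/\sqrt b$, this gives $\bar r\ge(1-b)\delta$. Apply Theorem \ref{thm:main} with $\rho=2\zeta/\sqrt b$ and $L=\kappa=1/(1-b)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classes}]
We first construct a packing used in both parts. A symmetric $n\times n$ Gaussian matrix typically has operator norm $O(\sqrt n)$ and Frobenius norm of order $n$. Hence the operator norm unit ball of the symmetric matrices contains at least half of a Frobenius ball with radius of order $\sqrt n$. By comparison of volumes, it contains a set $\mathcal A$ with $\log|\mathcal A|\gtrsim n^2$ and Frobenius separation of order $\sqrt n$.

Fix a nonzero smooth $\psi:\R\to[0,1]$ supported in $(0,1)$. For $k\ge1$ consider
\[
\Phi(\omega)=\sum_{l=1}^k\psi\Big(\frac{k|\omega|}\pi-l+1\Big)A_l,\qquad A_l\in\mathcal A.
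\]
The Gilbert--Varshamov bound provides a family of such functions, of log-cardinality $\gtrsim n^2k$, any two of which differ in at least $k/8$ coefficients. Their pairwise distances have order $\sqrt n$. In operator norm, each is bounded by $1$ and is $O(k)$-Lipschitz.

(i) The densities in question are those $f\in\mathcal F$ for which $g=f^{-1}$ is a trigonometric polynomial of degree at most $p$. We take $g$ as the parameter. The parameter set $K$ is convex, has dimension $O(n^2p)$ and has diameter of order $\sqrt n$. On $K$,
\[
c_0^2\|g-g'\|\le\|f-f'\|\le c_1^2\|g-g'\|.
\]
Estimators can be projected onto either class at the cost of a constant factor, so the two minimax risks have the same order. The proof of Corollary \ref{cor:spec} verifies the conditions with $\kappa=1/(1-b)$ and $\rho\lesssim\zeta$.

Truncating the series $f=c_0\sum_{l\ge0}(\I-c_0g)^l$ at $l=\lfloor bN/p\rfloor$ gives a polynomial of degree at most $bN$. Therefore
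\[
\zeta^2\le nc_1^2(1-c_0/c_1)^{2bN/p}\lesssim np/N.
\]
The dimension bound gives $\log\mloc(\delta,c)\lesssim n^2p$ for all $\delta$.

For the reverse bound, take $k=\lfloor p/C\rfloor$ with $C$ a large constant, and convolve the functions $\Phi$ with a Jackson kernel of degree at most $p$. This kernel is even and nonnegative, has mass one, and has first absolute moment $O(1/p)$. Convolution thus preserves the operator norm bound and moves each $\Phi$ by $O(\sqrt n\,k/p)$, so the separation survives. If $p<C$, use the constant functions in $\mathcal A$ instead. After scaling by a constant and translating by a multiple of $\I$, the family lies in $K$. Lemma \ref{lem:geom}(ii) and (iii) give $\log\mloc(\delta,c)\gtrsim n^2p$ for $\delta$ below a constant multiple of $\sqrt n$. Hence $\delta^{\star2}\wedge d^2\asymp(n^2p/N)\wedge n$, and Theorem \ref{thm:main} gives (i).

(ii) The class is convex, $d\asymp1$ and $\zeta^2\lesssim N^{-2s}$. The classical entropy bound for Sobolev ellipsoids gives $\log\mloc(\delta,c)\lesssim\delta^{-1/s}$. The Sobolev seminorm of order $s$ of $\Phi$ is $O(k^s)$, directly for integer $s$ and by interpolation otherwise. Thus the functions $(c_0+c_1)/2+ak^{-s}\Phi$ belong to the class for a small constant $a$. Lemma \ref{lem:geom}(ii) and (iii) give $\log\mloc(\delta,c)\gtrsim\delta^{-1/s}$ for small $\delta$. Hence $\delta^{\star2}\asymp N^{-2s/(2s+1)}$, and Corollary \ref{cor:spec} applies.
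\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Fix $y$ and a random point $X$. Let $\xi_j$ be the indicator of $X_j\ne y_j$, let $u=\E\xi$, and put $A_{ij}=y_iJ_{ij}y_j$. Then $\|A\|_{\op}\le1/250$ and
\[
\Xi(X,y)=\tfrac12(X-y)^\top J(X-y)=2\xi^\top A\xi.
\]
Let $\beta$ have independent Bernoulli coordinates with mean vector $u$. The relative entropy of the law of $\xi$ with respect to that of $\beta$ is $\sum_jH(X_j)-H(X)$. The variational formula therefore gives
\begin{equation}\label{eq:dv}
\E\,\Xi(X,y)\le2u^\top Au+\sum_jH(X_j)-H(X)+\log\E e^{2(\beta-u)^\top A(\beta-u)}.
\end{equation}
The last term calls for a sparse Hanson--Wright estimate as in \cite{Zho}, and we give the short argument.

Since $A$ has zero diagonal, decoupling \cite[Theorem 6.1.1]{Ver} bounds the expectation by $\E\exp\{8(\beta-u)^\top A(\beta'-u)\}$, where $\beta'$ is an independent copy of $\beta$. By symmetrization and Jensen's inequality, the expectation of a convex function of $\beta-u$ does not decrease when $\beta-u$ is replaced by $\sqrt{2\pi}(g_j\beta_j)_j$, with $g$ an independent standard Gaussian vector. Make this replacement in both arguments.

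For a matrix $M$ with singular values $s_k\le1/\sqrt2$,
\[
\E e^{g^\top Mg'}=\prod_k(1-s_k^2)^{-1/2}\le e^{\|M\|_F^2}.
\]
We apply this to $M_{ij}=16\pi\beta_iA_{ij}\beta_j'$. Put $w_{ij}=(16\pi)^2A_{ij}^2$, whose row and column sums are at most $(16\pi/250)^2\le1/24$. Using $e^z-1\le2z$ on $[0,1]$ twice, we obtain
\begin{align*}
\E e^{2(\beta-u)^\top A(\beta-u)}
&\le\E\exp\Big(\sum_{i,j}w_{ij}\beta_i\beta_j'\Big)
\le\E\exp\Big(2\sum_{i,j}w_{ij}u_i\beta_j'\Big)\\
&\le\exp\Big(4\sum_{i,j}w_{ij}u_iu_j\Big)\le e^{\|u\|_2^2/6}.
\end{align*}
Since $2/250+1/6<1/4$, inequality \eqref{eq:dv} implies \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}]
Apart from the deletion test, which is not used here, the proof of Theorem \ref{thm:main} relies on three properties of the model. They are the conclusion of Lemma \ref{lem:conc}, the bound $\KL\le D_{\alpha_0}\lesssim\sum_jr_j^2$ for some constant $\alpha_0>1$, and the conclusion of Lemma \ref{lem:gauss}. We verify them for all pairs, with absolute constants.

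\medskip\noindent\textbf{Concentration.}
We use the decomposition of Bauerschmidt and Bodineau \cite{BB}. Let $\|J\|_{\op}\le3/250$ and $M=J+\I/8$, so that $0\prec M\preceq\I/4$. For $X\sim P_J$ and an independent standard Gaussian $G$, put $Z=MX+M^{1/2}G$. The joint density is proportional to $\exp(z^\top x-\frac12z^\top M^{-1}z)$. Given $Z$, the spins are therefore independent with means $U_j=\tanh Z_j$.

The law of $Z$ is symmetric, and its potential $\frac12z^\top M^{-1}z-\sum_j\log\cosh z_j$ has Hessian at least $\I$. By the Bakry--\'Emery criterion, $Z$ satisfies the Poincar\'e and concentration inequalities of a standard Gaussian. For $w$-Lipschitz $F$, the map $z\mapsto\E[F\mid Z=z]$ has Lipschitz constant at most $\|w\|_2/2$. The proof of Lemma \ref{lem:conc} now applies with $C_0=1/4$.

\medskip\noindent\textbf{Divergences.}
Let $\Delta$ be symmetric with zero diagonal, and put $v_j=1-U_j^2$. Conditioning on $Z$ gives
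\[
\operatorname{Var}\big(\tfrac12X^\top\Delta X\big)=\operatorname{Var}\big(\tfrac12U^\top\Delta U\big)+\E\sum_jv_j(\Delta U)_j^2+\frac12\sum_{i,j}\Delta_{ij}^2\,\E v_iv_j.
\]
By the Poincar\'e inequality and $\E U=0$, each of the first two terms is at most $\E\|\Delta U\|_2^2\le\|\Delta\|_F^2$. Also $v_j\ge e^{-Z_j^2}$ and $\E Z_j^2\le1$, so $e^{-2}\le\E v_iv_j\le1$ by Jensen's inequality. The variance thus has order $\|\Delta\|_F^2$.

This variance is the second derivative of the log-partition function $\Psi$ at $J$ in the direction $\Delta$. If $J,J'$ have norm at most $1/250$, the segment from $J'$ to $2J-J'$ stays in the ball of radius $3/250$. Taylor's formula gives $\KL(P_J\|P_{J'})\asymp\|J-J'\|_F^2$ and
\[
D_2(P_J\|P_{J'})=\Psi(2J-J')-2\Psi(J)+\Psi(J')\lesssim\|J-J'\|_F^2.
\]
So we may take $\alpha_0=2$.

\medskip\noindent\textbf{Reverse transport.}
Take $\mu=P_J$, $\nu=P_{J'}$ and $\Delta=J'-J$. Then $|\lambda_j(y)|\le2|(\Delta y)_j|$, and this bound does not involve $y_j$. Under $\nu$, the function $(\Delta Y)_j$ is centered and is Lipschitz with weights $(2|\Delta_{ji}|)_i$. Concentration gives $\Lambda_j\lesssim r_j^4$. Theorem \ref{thm:reverse} applies by Lemma \ref{lem:weak}, and the last display in the proof of Lemma \ref{lem:gauss} yields $W_r(\mu,\nu)\gtrsim\sum_jr_j^2$.
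\end{proof}

\end{document}
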